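# A NECESSARY AND SUFFICIENT CONDITION FOR THE RATE OF CONVERGENCE OF LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

Van de Geer (1990) derived rates of convergence for least squares estimators from an entropy integral. We replace the integral by a smaller quantity, the residual entropy, which measures a ball in the model relative to the concentric ball of half the radius. The resulting condition is necessary as well as sufficient for a rate to hold under all subgaussian error vectors. The model need not be convex, the errors need not be independent, and the constant in the exponential bound is optimal. The examples include optimal rates slower than $n^{-1/4}$, which bounds on local Gaussian widths cannot give.

*Key words and phrases.* Entropy, least squares, majorizing measures, minimax theorem, rates of convergence, subgaussian errors.

## 1. Introduction.

We study the regression model

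$$y_k=g_0(x_k)+\varepsilon_k,\qquad k=1,\ldots,n,$$

where the design points are fixed and $g_0$ is only known to belong to a class $\mathscr G$. Write $\langle f,g\rangle_n=n^{-1}\sum_k f(x_k)g(x_k)$, and let $\|\cdot\|_n$ be the corresponding norm. The least squares estimator $\hat g_n$ minimizes $L_n(g)=\|y-g\|_n^2$ over $\mathscr G$. Put

$$B_n(r)=\{g\in\mathscr G:\|g-g_0\|_n\le r\},$$

and let $\mathscr H_n(u;r)$ be the $u$-entropy of this ball. Theorem 4.1 of van de Geer (1990) concerns independent, centered, uniformly subgaussian errors and a sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\ge1$. It states that

$$\lim_{L\to\infty}\sup_{n\ge n_0}\frac{\int_0^1\sqrt{\mathscr H_n(uL\delta_n;L\delta_n)}\,du}{\sqrt n\,L\delta_n}=0\tag{1}$$

implies, for some constants $C_0$ and $L_0$,

$$\mathbb P(\|\hat g_n-g_0\|_n>L\delta_n)\le\exp[-C_0L^2\delta_n^2n],\qquad L\ge L_0.\tag{2}$$

Condition (1) is not necessary. Neither are its refinements by truncated integrals or local Gaussian widths [see Birgé and Massart (1993) and Wainwright (2019), Chapter 13]. Two-sided results are available for convex classes under a specified error distribution [Chatterjee (2014) and van de Geer and Wainwright (2017)]. Our aim is a characterization of (2) for every class.

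We only require that the error vector is *$\sigma$-subgaussian*:

$$\mathbb E\exp\Big[\sum_{k=1}^na_k\varepsilon_k\Big]\le\exp\Big[\frac{\sigma^2}2\sum_{k=1}^na_k^2\Big],\qquad a\in\mathbb R^n.\tag{3}$$

Independent, centered, uniformly subgaussian errors satisfy (3) with $\sigma$ not depending on $n$. In Section 2 we define a geometric quantity $\mathscr E_n(r)$, the residual entropy. The main result, Theorem 4.2, says that (2) holds for all subgaussian error vectors, with constants depending on $\sigma$, *if and only if*

$$\lim_{L\to\infty}\sup_n\frac{\mathscr E_n(L\delta_n)}{\sqrt n\,L^2\delta_n^2}=0.\tag{4}$$

Section 3 provides the probabilistic tools. Section 4 contains the main result and an explanation of the special role of the rate $n^{-1/4}$. Section 5 gives examples, and Section 6 treats penalties and heavier tails. Earlier work is discussed further in Section 7.

The idea is the following. For every $h\in\mathscr G$, the inequality $L_n(\hat g_n)\le L_n(h)$ reads

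$$2\langle\varepsilon,\hat g_n-h\rangle_n\ge\|\hat g_n-g_0\|_n^2-\|h-g_0\|_n^2.\tag{5}$$

The classical argument takes $h=g_0$, and so it has to pay for all the directions in a ball around $g_0$. Instead, one may let $h$ depend on $\hat g_n$, provided $h$ is closer to $g_0$. One may also average (5) over several such $h$. Only the residuals $\hat g_n-h$ then have to be controlled. Comparisons with a perturbed estimator are known as a way to obtain sufficient conditions [see Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026)]. We show that, with averaging, the method loses nothing. If no choice of comparison functions leaves a small set of residuals, then two applications of the minimax theorem produce subgaussian errors under which $\hat g_n$ is far from $g_0$.

EXAMPLE. Let $\phi_{jl}$ be the Haar functions on $[0,1]$, with values $0,\pm1$, and let

$$\mathscr G=\Big\{\sum_{j,l}\theta_{jl}\phi_{jl}:|\theta_{jl}|\le2^{-js}\Big\},\qquad0<s<\tfrac12.$$

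Take $g_0=0$, independent standard normal errors and an equispaced design with $n$ a power of 2. The finest level resolved by the design contains a function with norm of order $n^{-s}$ whose inner product with $\varepsilon$ is also of order $n^{-s}$. Adding a small multiple of $n^{-s/2}\phi_{00}$, we obtain, with probability tending to 1, a function $g$ at distance of order $n^{-s/2}$ from $g_0$ with $L_n(g)\le L_n(g_0)$. So comparison with $g_0$ cannot yield a better rate than $n^{-s/2}$.

Now let $h$ have the coefficients of $g_0$ up to level $J$ and those of $\hat g_n$ beyond it. Then $h\in\mathscr G$, $\|h-g_0\|_n=O(2^{-Js})$, and $\hat g_n-h$ lies in a fixed space of dimension $O(2^J)$. This leads to the optimal rate $n^{-s/(2s+1)}$ [see Lemma 5.1(i)].

## 2. The residual entropy of $\mathscr G$: Definition and examples.

We identify functions that agree at the design points. Thus $\mathscr G$ is a subset of the Euclidean space $E=(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. We assume that it is closed, and we let $\hat g_n$ be any measurable choice of a minimizer. The design, $\mathscr G$ and $g_0$ may depend on $n$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. In proofs we often omit the subscript $n$.

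DEFINITION. The *hull entropy* $\kappa(V)$ of a set $V\subset E$ is the infimum of all $a>0$ for which $V$ lies in the closed symmetric convex hull of a sequence $f_1,f_2,\ldots$ with

$$\|f_j\|\le a/\sqrt{\log(j+1)}.$$

In such a sequence, fewer than $\exp(a^2/u^2)$ elements have norm at least $u$.

Let $\gamma$ be the standard Gaussian vector of $E$, so that $\langle\gamma,f\rangle$ has variance $\|f\|^2$, and let

$$w(V)=\mathbb E\sup_{v\in V}|\langle\gamma,v\rangle|.$$

Neither $\kappa$ nor $w$ changes when $V$ is replaced by its closed symmetric convex hull. The convex hull form of the majorizing measure theorem [Talagrand (1987; 2005, Section 2.1)] states that

$$c\,w(V)\le\kappa(V)\le C\,w(V).\tag{6}$$

Let $\mathscr H(u,V)$ be the logarithm of the least number of balls of radius $u$ that cover $V$. We allow arbitrary centers; requiring them to lie in $V$ changes $u$ by at most a factor 2. If $\|v\|\le b$ on $V$, the inequalities of Sudakov and Dudley [Ledoux and Talagrand (1991), Theorems 3.18 and 11.17] give

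$$c\sup_{u>0}u\sqrt{\mathscr H(u,V)}\le w(V)\le C\Big(b+\int_0^b\sqrt{\mathscr H(u,V)}\,du\Big).\tag{7}$$

We shall also use the Gaussian Poincaré inequality: a $b$-Lipschitz function of $\gamma$ has variance at most $b^2$.

DEFINITION. The *residual entropy* of $\mathscr G$ at $g_0$ and radius $r$ is

$$\mathscr E_n(r)=\inf\{\kappa(V):B_n(r)\subset\operatorname{conv}B_n(r/2)+V\}.$$

We put $\mathscr K_n(\delta)=\sup_{r\ge\delta}\mathscr E_n(r)/r^2$.

The choice $V=B_n(r)-g_0$ gives

$$\mathscr E_n(r)\le C\,w(B_n(r)-g_0)\le Cr\Big(1+\int_0^1\sqrt{\mathscr H_n(ur;r)}\,du\Big).\tag{8}$$

It also gives $\mathscr E_n(r)\le C\sqrt n\,r$, so finitely many values of $n$ have no influence on (4). Hence (1) implies (4), and so does the analogue of (1) for local Gaussian widths.

The first lemma combines the different radii into one weighted inclusion.

LEMMA 2.1. *For each $\delta>0$ there is a symmetric convex set $V$ with $w(V)\le C(\mathscr K_n(\delta)+1/\delta)$ such that*

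$$g\in\operatorname{conv}B_n(\delta)+\|g-g_0\|_n^2\,V\qquad\text{for all }g\in\mathscr G.\tag{9}$$

PROOF. Let $a=\mathscr K(\delta)+1/\delta$ and $r_j=2^j\delta$. For $j\ge1$, choose a symmetric convex set $V_j$ with $\kappa(V_j)\le ar_j^2$ and

$$B(r_j)\subset\operatorname{conv}B(r_{j-1})+V_j.$$

The right-hand side is convex, so it contains $\operatorname{conv}B(r_j)$. By induction,

$$B(r_j)\subset\operatorname{conv}B(\delta)+V_1+\cdots+V_j.\tag{10}$$

In (10), the sum $V_1+\cdots+V_j$ may be replaced by its intersection $W_j$ with the ball of radius $2r_j$ around the origin. The set $U_j=W_j/r_{j-1}^2$ is symmetric and convex. Its elements have norm at most $8/r_j$, and $w(U_j)\le Ca$ by (6). If $r_{j-1}<\|g-g_0\|\le r_j$, then

$$g\in\operatorname{conv}B(\delta)+\|g-g_0\|^2U_j.$$

So $V=\operatorname{conv}\bigcup_jU_j$ satisfies (9). With $Y_j=\sup_{v\in U_j}|\langle\gamma,v\rangle|$, the Poincaré inequality yields

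$$w(V)\le\sup_j\mathbb EY_j+\sum_j\mathbb E|Y_j-\mathbb EY_j|\le Ca+8/\delta.\qquad\square$$

In parts (ii) and (iii) of the following example,

$$\mathscr G=\Big\{g_\theta=\sum_{j=1}^N\theta_j\phi_j:\theta\in\Theta\Big\}.$$

We write $|\cdot|_p$ for the $\ell_p$-norm and $\theta_1^*\ge\cdots\ge\theta_N^*$ for the ordered absolute values of the coordinates. Let

$$e_m^2=\sup_{\theta\in\Theta}\sum_{j>m}(\theta_j^*)^2.$$

EXAMPLE 2.2. In each of the following cases, and for every $g_0\in\mathscr G$,

$$\mathscr E_n(r)\le Cr\sqrt D\qquad\text{for all }r\ge2\rho.\tag{11}$$

(i) Series. Let $\mathscr G=\{\sum_{j\ge0}h_j:h_j\in\mathscr G_j\}$, where $\mathscr G_j$ is a compact subset of a linear space of dimension $D_j$, $\|h\|_n\le b_j$ on $\mathscr G_j$, and $\sum_j b_j<\infty$. For any $J\ge0$, one may take $D=\sum_{j\le J}D_j$ and $\rho=2\sum_{j>J}b_j$.

(ii) Bounds on the ordered coefficients. Let $\Theta=\{\theta:\theta_j^*\le b_j\text{ for all }j\}$, with $b_1\ge\cdots\ge b_N\ge0$. Suppose that $\|g_\theta\|_n\le|\theta|_2$ on $\mathbb R^N$. For any $1\le m\le N$, one may take $D=m\log(eN/m)$ and $\rho=2e_m$.

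(iii) Submodular bounds. Let $F$ be a nondecreasing submodular function on the subsets of $\{1,\ldots,N\}$, with $F(\varnothing)=0$, and let

$$\Theta=\Big\{\theta:\sum_{j\in I}|\theta_j|\le F(I)\text{ for all }I\Big\}.$$

If $\phi_1,\ldots,\phi_N$ are orthonormal in $E$, one may take $D$ and $\rho$ as in (ii).

PROOF. We assign to each $g$ a function $\pi g\in B(\rho)\subset B(r/2)$ and let $V=\{g-\pi g:g\in B(r)\}$. The elements of $V$ have norm at most $2r$. By (6), it is enough to show that $w(V)\le Cr\sqrt D$.

(i) If $g=\sum h_j$ and $g_0=\sum h_j^0$, let $\pi g=\sum_{j\le J}h_j^0+\sum_{j>J}h_j$. Then $V$ lies in a space of dimension at most $D$.

(ii) Let $g=g_\theta$ and $g_0=g_{\theta^0}$. Let $I_1$ and $I_0$ be the positions of the $m$ largest absolute coordinates of $\theta$ and $\theta^0$, respectively, and put $I=I_0\cup I_1$. Define $u=\theta^0$ on $I_0$, $u=0$ on $I\setminus I_0$, and $u=\theta$ outside $I$.

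The absolute coordinates of $u$ in $I_0$ are bounded by $b_1,\ldots,b_m$ in some order. Those outside $I$ are bounded by terms $b_j$ with distinct indices $j>m$. Hence $u\in\Theta$. Moreover, $|u-\theta^0|_2\le2e_m$.

With $\pi g=g_u$, the set $V$ lies in a union of $\binom Nm$ spaces of dimension at most $2m$. By Gaussian concentration,

$$w(V)\le2r\Big(\sqrt{2m}+\sqrt{2\log\tbinom Nm}\Big)\le Cr\sqrt D.$$

(iii) The set $P=\Theta\cap[0,\infty)^N$ is a polymatroid. That is, for each $z\ge0$, all maximal elements of $\{t\in P:t\le z\}$ have the same coordinate sum [Edmonds (1970)].

Take $I$ as in (ii). Let $z_j=|\theta_j^0|$ on $I$ and $z_j=|\theta_j|$ outside $I$. Since $z1_I\in P$, there is a maximal element $t$ with $t=z$ on $I$. The vector $(|\theta_j|\wedge z_j)_j$ also belongs to $P$ and lies below $z$, so its coordinate sum does not exceed that of $t$. Therefore

$$\sum_{j\notin I}(|\theta_j|-t_j)\le\sum_{j\in I}|\theta_j-\theta_j^0|.$$

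Let $u=\theta^0$ on $I$ and $u_j=t_j\operatorname{sign}\theta_j$ outside $I$, and set $\pi g=g_u$. Then $u\in\Theta$ and $|u-\theta^0|_2\le2e_m$. For $g\in B(r)$, the vector $v=\theta-u$ satisfies $|v|_2\le2r$ and $|v|_1\le2r\sqrt{2m}$.

With $\gamma_j=\langle\gamma,\phi_j\rangle$ and $\lambda>0$, we have

$$|\langle\gamma,g_v\rangle|\le\lambda|v|_1+|v|_2\Big(\sum_j(|\gamma_j|-\lambda)_+^2\Big)^{1/2}.$$

Since $\mathbb E(|\gamma_j|-\lambda)_+^2\le e^{-\lambda^2/2}$, the choice $\lambda^2=2\log(eN/m)$ gives the result. □

## 3. Increments of subgaussian processes.

In this section $E$ may be any Euclidean space. We say that a random vector $\xi$ has *level* $\tau$ if

$$\mathbb E\exp\langle\xi,f\rangle\le\exp(\tau^2\|f\|^2/2),\qquad f\in E.$$

For the inner product $\langle\cdot,\cdot\rangle_n$, condition (3) says that $\varepsilon$ has level $\tau=\sigma/\sqrt n$.

LEMMA 3.1. *There is a universal constant $C_1\ge1$ with the following property. If $\xi$ has level $\tau$ and $\|v\|\le b$ on $V$, then for all $x>0$,*

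$$\mathbb P\Big(\sup_{v\in V}|\langle\xi,v\rangle|>C_1\tau(w(V)+bx)\Big)\le2e^{-x^2}.$$

PROOF. This is Talagrand's comparison inequality. Apply Theorems 8.5.5 and 8.6.1 of Vershynin (2018) to $V\cup\{0\}$. □

COROLLARY 3.2. *For each $0<\eta\le1/6$ there is a $c_\eta>0$ such that, in the situation of Lemma 3.1, the condition $\tau(w(V)+b)\le c_\eta t$ implies*

$$\mathbb P\Big(\sup_{v\in V}\langle\xi,v\rangle\ge t\Big)\le\exp\Big[-(1-3\eta)\frac{t^2}{2\tau^2b^2}\Big].$$

PROOF. Let $x=t/(\tau b)\ge1/c_\eta$ and $\zeta=\eta/(2C_1)$. Let $T$ be a maximal $\zeta b$-separated subset of $V$. By (7),

$$\log\operatorname{card}T\le Cc_\eta^2x^2/\zeta^2.$$

We have $V\subset T+U$, where $U=\{u\in V-V:\|u\|\le\zeta b\}$ and $w(U)\le2w(V)$. For small $c_\eta$,

$$C_1\tau(w(U)+\zeta bx)\le\eta t.$$

Apply Lemma 3.1 to $U$, and Chernoff's bound at $(1-\eta)t$ to each element of $T$. The probability in question is at most

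$$2e^{-x^2}+\operatorname{card}T\;e^{-(1-\eta)^2x^2/2}\le3\operatorname{card}T\;e^{-(1-2\eta)x^2/2}.$$

Finally, $\log(3\operatorname{card}T)\le\eta x^2/2$ if $c_\eta$ is small enough. □

For the converse we have to construct error distributions. Let $\psi$ be a convex, strictly increasing function on $[0,\infty)$ with $\psi(0)=0$. For a probability measure $\nu$ on the unit sphere of $E$, define

$$\Psi_\nu(x)=\int\psi(|\langle a,x\rangle|)\,d\nu(a),\qquad N_\nu(x)=\inf\{b>0:\Psi_\nu(x/b)\le1\}.$$

The function $N_\nu$ is a seminorm. In the subgaussian case, the argument of the next lemma is due to Dadush, Garg, Lovett and Nikolov (2016), who used it for vector balancing.

LEMMA 3.3. *Let $A\subset E$ be symmetric. At least one of the following holds.*

(i) *There is a symmetric random vector $\xi$, taking finitely many values in $A$, with $\mathbb E\psi(|\langle a,\xi\rangle|)\le1$ for all unit vectors $a$.*

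(ii) *There is a $\nu$ such that $N_\nu\ge1$ on $A$.*

PROOF. Suppose that (i) fails, and let $T\subset A$ be finite. A distribution $p$ on $T$ can be symmetrized by a random sign without changing the expectations in (i). Hence

$$\max_\nu\sum_{x\in T}p(x)\Psi_\nu(x)>1\qquad\text{for every }p.$$

By the minimax theorem, some $\nu$ satisfies $\Psi_\nu\ge1$ on $T$. So the weakly compact sets $\{\nu:\Psi_\nu(x)\ge1\}$, $x\in A$, have the finite intersection property. Let $\nu$ belong to all of them. If $N_\nu(x)<b<1$, convexity gives $\Psi_\nu(x)\le b\Psi_\nu(x/b)<1$, so that $x\notin A$. □

Now let $\Lambda$ be a set of pairs $(f,q)\in E\times\mathbb R$, and consider the criterion

$$M_x(f,q)=2\langle x,f\rangle-q.$$

Let $S\subset\Lambda$ be nonempty and compact. We say that $S$ is *beaten at $x$* if $\sup_\Lambda M_x>\max_SM_x$.

THEOREM 3.4. *For each $\tau>0$, at least one of the following holds.*

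(i) *There is a symmetric random vector $\xi$ of level $\tau$ such that $S$ is beaten at $\xi$ with probability at least $1/2$.*

(ii) *There is a symmetric convex set $V$ with $w(V)\le\sqrt2/\tau$ such that, for each $(f,q)\in\Lambda$, some $(f',q')\in\operatorname{conv}S$ satisfies*

$$q'\le q\qquad\text{and}\qquad f-f'\in(q-q')V.$$

PROOF. Apply Lemma 3.3 with $\psi(u)=e^{u^2}-1$ and

$$A=\{x:S\text{ is beaten at }\tau x\text{ or at }-\tau x\}.$$

Suppose first that the lemma yields a random vector $\xi'$. For a unit vector $a$, the variable $Y=\langle a,\xi'\rangle$ is symmetric and has $\mathbb EY^{2j}\le j!$. Since $\binom{2j}j\ge2^j$,

$$\mathbb Ee^{\lambda Y}\le\sum_{j\ge0}\frac{\lambda^{2j}j!}{(2j)!}\le e^{\lambda^2/2}.$$

So $\xi=\tau\xi'$ has level $\tau$, and (i) follows by symmetry.

Otherwise the lemma yields a measure $\nu$. Convexity gives $N_\nu\le1+\Psi_\nu$. Hence

$$\mathbb EN_\nu(\gamma)=2\,\mathbb EN_\nu(\gamma/2)\le2\big(1+\mathbb E\Psi_\nu(\gamma/2)\big)=2\sqrt2.$$

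Let $V$ be the compact symmetric convex set with support function $N_\nu/(2\tau)$. Then $w(V)\le\sqrt2/\tau$.

The set $S$ is not beaten at any point of the convex set $Q=\{x:N_\nu(x)<\tau\}$. For a fixed $(f,q)\in\Lambda$, this implies

$$\sup_{x\in Q}\ \min_{(f',q')\in\operatorname{conv}S}\{2\langle x,f-f'\rangle-(q-q')\}\le0.$$

The expression is affine in each argument and $\operatorname{conv}S$ is compact. So the supremum and the minimum may be interchanged [Sion (1958)]. We obtain a single pair $(f',q')$ with

$$2\langle x,f-f'\rangle\le q-q'\qquad\text{for all }x\in Q.$$

Taking $x=0$ shows that $q'\le q$. For arbitrary $x\in E$ and $b>N_\nu(x)$, we have $\tau x/b\in Q$. Letting $b$ decrease to $N_\nu(x)$, we find

$$\langle x,f-f'\rangle\le(q-q')\frac{N_\nu(x)}{2\tau},\qquad x\in E.$$

This says that $f-f'\in(q-q')V$. □

## 4. Rates of convergence for least squares estimators.

We begin with bounds for a fixed sample size. From now on, $\tau=\sigma/\sqrt n$.

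LEMMA 4.1. (i) *For each $0<\eta\le1/6$ there is an $a_\eta>0$ with the following property. If $\tau(\mathscr K_n(\delta)+1/\delta)\le a_\eta$, then for all $\sigma$-subgaussian errors and all $r\ge\delta/\eta$,*

$$\mathbb P(\|\hat g_n-g_0\|_n\ge r)\le\exp\Big[-(1-5\eta)\frac{nr^2}{8\sigma^2}\Big].$$

(ii) *There is a universal constant $C_2$ such that, if $\tau\mathscr E_n(r)>C_2r^2$, then*

$$\mathbb P(\|\hat g_n-g_0\|_n>r/2)\ge1/2$$

*for some symmetric $\sigma$-subgaussian error vector. With probability $1/4$ in place of $1/2$, the errors can also be taken uncorrelated, each with variance $\sigma^2/2$.*

PROOF. (i) Let $V$ be the set of Lemma 2.1, and suppose that $s=\|\hat g-g_0\|\ge r$. Write $\hat g=\bar h+s^2v$, with $\bar h\in\operatorname{conv}B(\delta)$ and $v\in V$. Average (5) over the functions of which $\bar h$ is a convex combination. This gives $2s^2\langle\varepsilon,v\rangle\ge s^2-\delta^2$. Thus

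$$\langle\varepsilon,v\rangle\ge t:=\frac{1-\eta^2}2,\qquad\|v\|\le\frac{s+\delta}{s^2}\le b:=\frac{1+\eta}r.$$

Note that $t\ge1/3$ and $b\le1/\delta$. So for small $a_\eta$, Corollary 3.2 applies to $\{v\in V:\|v\|\le b\}$. The result follows because $t/b=(1-\eta)r/2$ and $(1-3\eta)(1-\eta)^2\ge1-5\eta$.

(ii) Apply Theorem 3.4 to

$$\Lambda=\{(g-g_0,\|g-g_0\|^2):g\in\mathscr G\},$$

with $S$ the part corresponding to $B(r/2)$. Here $M_\varepsilon=L_n(g_0)-L_n(g)$. So if $S$ is beaten at $\varepsilon$, every least squares estimator lies outside $B(r/2)$.

Suppose the second alternative of the theorem holds. For $g\in B(r)$ we have $0\le q-q'\le r^2$, and therefore

$$B(r)\subset\operatorname{conv}B(r/2)+r^2V.$$

By (6), $\mathscr E(r)\le Cr^2/\tau$. This is excluded if $C_2$ is large enough, so the first alternative provides the required errors.

By (3), their covariance matrix satisfies $\Sigma\le\sigma^2I$. Mix their distribution in equal proportions with $N(0,\sigma^2I-\Sigma)$. The mixture is symmetric, satisfies (3), and has covariance matrix $\sigma^2I/2$. □

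THEOREM 4.2. *Let $\sqrt n\,\delta_n\ge1$. The following statements are equivalent.*

(a) *The residual entropy satisfies* (4).

(b) *For every $\sigma>0$ and $0<C_0<1/(8\sigma^2)$ there is an $L_0$ such that, for all $n$, all $L\ge L_0$ and all $\sigma$-subgaussian errors,*

$$\mathbb P(\|\hat g_n-g_0\|_n>L\delta_n)\le\exp[-C_0L^2\delta_n^2n].$$

(c) *For every $\sigma>0$ and every sequence of symmetric $\sigma$-subgaussian error vectors with uncorrelated coordinates of equal variance, $\|\hat g_n-g_0\|_n=\mathscr O_p(\delta_n)$.*

PROOF. Assume (a), and choose $0<\eta\le1/6$ with $1-5\eta\ge8\sigma^2C_0$. For $\delta=L_1\delta_n$,

$$\tau\Big(\mathscr K_n(\delta)+\frac1\delta\Big)\le\sigma\sup_{L\ge L_1}\frac{\mathscr E_n(L\delta_n)}{\sqrt n\,L^2\delta_n^2}+\frac\sigma{L_1}.$$

If $L_1$ is large, this is at most $a_\eta$ for all $n$. Lemma 4.1(i) then gives (b) with $L_0=L_1/\eta$. Clearly (b) implies (c).

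Suppose that (a) fails. Then there are $a>0$, $L_j\to\infty$ and integers $n_j$ such that

$$\mathscr E_{n_j}(L_j\delta_{n_j})>a\sqrt{n_j}\,L_j^2\delta_{n_j}^2.$$

Since $\mathscr E_n(r)\le C\sqrt n\,r$, no value of $n$ occurs infinitely often. We may therefore take the $n_j$ distinct. Let $\sigma=C_2/a$. Lemma 4.1(ii) provides errors of the kind described in (c) with

$$\mathbb P\big(\|\hat g_{n_j}-g_0\|_{n_j}>L_j\delta_{n_j}/2\big)\ge1/4\qquad\text{for all }j.$$

For the remaining sample sizes, take independent $N(0,\sigma^2/2)$ errors. This sequence violates (c). □

In view of (8), Theorem 4.2 contains van de Geer's theorem.

The constant $1/(8\sigma^2)$ cannot be increased. To see this, let $\mathscr G=\{g_0,g_0+1\}$ and $\delta_n=n^{-1/2}$, so that (4) holds. Under independent $N(0,\sigma^2)$ errors, the wrong function is selected with probability $\exp[-(1+o(1))n/(8\sigma^2)]$.

The residual entropy also determines the largest risk. Let $R_n(\sigma)$ be the supremum of $\mathbb E\|\hat g_n-g_0\|_n^2$ over all $\sigma$-subgaussian errors. With the convention $\sup\varnothing=0$, put

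$$r_n(\sigma)=\sup\{r>0:\sigma\mathscr E_n(r)>\sqrt n\,r^2\}.$$

COROLLARY 4.3. *For every $\mathscr G$ and $g_0\in\mathscr G$,*

$$\tfrac18r_n^2(\sigma/C)\le R_n(\sigma)\le C\{r_n^2(C\sigma)+\sigma^2/n\}.$$

*If $\mathscr G$ is convex, then $R_n(\sigma)+\sigma^2/n$ and $r_n^2(\sigma)+\sigma^2/n$ agree up to a universal factor.*

PROOF. The lower bound follows from Lemma 4.1(ii). For the upper bound, integrate the inequality of Lemma 4.1(i), with $\eta=1/6$ and $\delta=r_n(C\sigma)+C\tau$.

Suppose $\mathscr G$ is convex and $\lambda\ge1$. Let $f$ and $f'$ be the projections of $x$ and $\lambda x$ on $\mathscr G-g_0$. The inequalities

$$\langle x-f,f'-f\rangle\le0,\qquad\langle\lambda x-f',f-f'\rangle\le0$$

give $\langle f'-\lambda f,f'-f\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|f'\|-\lambda\|f\|)(\|f'\|-\|f\|)\le0.$$

Hence $R_n(\lambda\sigma)\le\lambda^2R_n(\sigma)$. Now apply the lower bound at $C\sigma$ and the upper bound at $\sigma/C$. □

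The next corollary shows which part of (1) is indispensable. It also shows that rates are preserved by well-conditioned changes of the design.

COROLLARY 4.4. *Suppose that the statements of Theorem 4.2 hold.*

(i) *For each fixed $0<u<1$,*

$$\lim_{L\to\infty}\sup_n\frac{\sqrt{\mathscr H_n(uL\delta_n;L\delta_n)}}{\sqrt n\,L\delta_n}=0.$$

(ii) *Let $T_n$ be linear maps of $E$ with norm at most $b$, such that $\|T_n(g-g_0)\|_n\ge\|g-g_0\|_n/b$ on $\mathscr G$. Then the statements of Theorem 4.2 hold for $T_n\mathscr G$ at $T_ng_0$.*

PROOF. Let $r=L\delta_n$.

(i) Take $V$ from Lemma 2.1 with $\delta=ur/2$. Then $B(r)\subset\operatorname{conv}B(\delta)+r^2V$. By (7),

$$\sqrt{\mathscr H_n(ur;r)}\le\sqrt{\mathscr H(\delta,r^2V)}\le Cr\,w(V)/u.$$

By (4), $w(V)/\sqrt n\to0$ as $L\to\infty$, uniformly in $n$.

(ii) Take $V$ from Lemma 2.1 with $\delta=r/(2b)$, and apply $T_n$ to (9). The residual entropy of $T_n\mathscr G$ at radius $r$ is at most $\kappa(b^2r^2T_nV)\le b^3r^2\kappa(V)$. Again $\kappa(V)/\sqrt n\to0$ uniformly in $n$. □

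Thus the integrand in (1) has to tend to zero at every $u$, although the integral need not. In particular, (1) is necessary whenever the integral is bounded by a constant multiple of $1+\sqrt{\mathscr H_n(uL\delta_n;L\delta_n)}$ for some fixed $u$.

Van de Geer (1990, Section 7) observed that her method does not reach optimal rates slower than $n^{-1/4}$. The criterion indeed takes different forms on the two sides of this rate. Say that $\hat g_n$ *has exponent* $\alpha>0$ if there is an $L$ such that

$$\mathbb P\big(\|\hat g_n-g_0\|_n>L(\sigma^2/n)^{1/(2+\alpha)}\big)<1/2\tag{12}$$

for all $n$, all $\sigma>0$ and all $\sigma$-subgaussian errors.

THEOREM 4.5. *Suppose that $\|g-g_0\|_n\le1$ on $\mathscr G$.*

(i) *If $\alpha<2$, then $\hat g_n$ has exponent $\alpha$ if and only if there is an $A$ such that, for all $n$ and $\delta>0$,*

$$\kappa(B_n(\delta)-g_0)\le A\delta^{1-\alpha/2}.$$

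*This condition is already necessary if* (12) *is required only for independent $N(0,\sigma^2)$ errors.*

(ii) *If $\alpha>2$, then $\hat g_n$ has exponent $\alpha$ if and only if there is an $A$ such that, for all $n$ and $\delta>0$,*

$$\mathscr G\subset\operatorname{conv}B_n(\delta)+V\quad\text{for some }V\text{ with }\kappa(V)\le A\delta^{1-\alpha/2}.$$

PROOF. We first show that exponent $\alpha$ is equivalent to the existence of an $A'$ with

$$\mathscr E_n(r)\le A'r^{1-\alpha/2}\qquad\text{for all }n\text{ and }r>0.\tag{13}$$

Given (12) and $r$, choose $\sigma$ such that $L\tau^{2/(2+\alpha)}=r/2$. Lemma 4.1(ii) gives $\mathscr E_n(r)\le C_2r^2/\tau$, which is (13). Conversely, assume (13). If $\tau\le1$ and $\delta=L_1\tau^{2/(2+\alpha)}$, then

$$\tau(\mathscr K(\delta)+1/\delta)\le A'L_1^{-1-\alpha/2}+1/L_1.$$

For large $L_1$, Lemma 4.1(i) with $\eta=1/6$ gives (12) with $L=6L_1$. If $\tau>1$, then (12) is trivial.

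(i) The stated condition implies (13). For the converse, assume (12) for normal errors, $\varepsilon=\tau\gamma$. Let

$$Z_\delta=\sup_{g\in B(\delta)}\langle\gamma,g-g_0\rangle.$$

Given $\delta\le1$, choose $\sigma$ such that $L\tau^{2/(2+\alpha)}=\delta$. On the event $\hat g\in B(\delta)$, comparison of $\hat g$ with the elements of $B(2\delta)$ gives $Z_{2\delta}-Z_\delta\le2\delta^2/\tau$.

This difference is a $3\delta$-Lipschitz function of $\gamma$, so its mean exceeds its median by at most $3\delta$. Hence

$$\mathbb EZ_{2\delta}-\mathbb EZ_\delta\le(2L^{1+\alpha/2}+3)\,\delta^{1-\alpha/2}.$$

Sum this inequality over $\delta/2,\delta/4,\ldots$, using that $\mathbb EZ_\delta\to0$ as $\delta\to0$. Since $w(B(\delta)-g_0)\le2\mathbb EZ_\delta$, the condition follows from (6) for $\delta\le1$. For $\delta>1$, note that $B(\delta)=B(1)$.

(ii) The stated inclusion, with $\delta=r/2$, implies (13). Conversely, under (13) the sets in (10) can be chosen with $w(V_j)\le CA'(2^j\delta)^{1-\alpha/2}$. These bounds form a convergent geometric series, and $B(2^j\delta)=\mathscr G$ for large $j$. □

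So a rate faster than $n^{-1/4}$ requires that the ball around $g_0$ be small. A slower rate requires that the rest of the class be small relative to that ball, however large the ball itself may be.

## 5. Examples.

We return to the classes of Example 2.2. The bounds below are uniform in $g_0$.

LEMMA 5.1. *The statements of Theorem 4.2 hold in the following cases.*

(i) *Smooth functions. Let $s>0$ and*

$$\mathscr G=\Big\{\sum_{j\ge0}\sum_l\theta_{jl}\phi_{jl}:|\theta_{jl}|\le2^{-js}\Big\}.$$

*Suppose that level $j$ contains at most $A2^{jd}$ functions and that $\sum_l|\phi_{jl}|\le A$. Then, for any design, one may take $\delta_n=n^{-s/(2s+d)}$.*

(ii) *Sparse functions. For the classes of Example* 2.2(ii) *and* (iii), *one may take*

$$\delta_n^2=\min_{1\le m\le N}\Big\{\frac{m\log(eN/m)}n+e_m^2\Big\}.$$

PROOF. Suppose that (11) holds and $\rho+\sqrt{D/n}\le A'\delta_n$. Then the ratio in (4) is at most $CA'/L$ for $L\ge2A'$. This proves (ii). For (i), apply Example 2.2(i) with $b_j=A2^{-js}$ and with $2^J$ of order $n^{1/(2s+d)}$. □

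For sufficiently regular wavelets on $[0,1]^d$, normalized in the supremum norm, the class in (i) is a ball of the Hölder–Zygmund space of order $s$ in its coefficient norm. The rate is the usual optimal one [Stone (1982)], and the restriction $s>d/2$ is not needed.

For (ii), take $N=n$, an orthonormal basis, and the weak $\ell_p$-ball $\{\theta:\theta_j^*\le j^{-1/p}\}$, with $1<p<2$. This set is not convex. With $m$ of order $(n/\log n)^{p/2}$, we obtain

$$\delta_n^2=O\big((\log n/n)^{1-p/2}\big),$$

which is the minimax rate already for the unit $\ell_p$-ball inside it [Donoho and Johnstone (1994)]. On that smaller ball, least squares has a maximal risk of order at least $n^{1/2-1/p}$ under standard normal errors [Aolaritei, Jordan, Pathak and Ulichney (2025), Proposition 2]. This is larger by a power of $n$. So no sufficient condition that is inherited by subclasses, as entropy and width bounds are, could give our rate.

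In the submodular case, least squares is always minimax up to a logarithmic factor. Let

$$M=\sup_{\theta\in\Theta}\sum_j\min(n\theta_j^2,1).$$

With each $\theta$, the set $\Theta$ contains the box $\prod_j[-|\theta_j|,|\theta_j|]$. So the minimax risk under standard normal errors is at least $cM/n$ [Donoho, Liu and MacGibbon (1990)]. If $M\ge1$, take $m=\lceil M\rceil$. At most $M$ coordinates of any $\theta\in\Theta$ exceed $n^{-1/2}$ in absolute value, so $e_m^2\le M/n$. Hence $\delta_n^2\le C\log(eN)M/n$.

One might ask for a characterization in terms of the order of ordinary entropies, or in terms of the rate under identically distributed normal errors. The next lemma shows that neither is possible, even for convex classes and independent errors. It is a variation on examples of Chatterjee (2014) and Prasadan and Neykov (2024).

Let $n=2m+1$ and $t=n^{-1/2}$. Write the vector $(tg(x_k))_{k\le n}$ as $(u,z,z')\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Choose $r$, depending on $n$, with $r/t\to\infty$ and $r^2/t\to0$. For $a,b\in\{-1,0,1\}$, let $g_0=0$ and

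$$\mathscr G_{a,b}=\{0\le u\le r,\ |z|_2\le t+aru,\ |z'|_2\le t+bru\}.$$

LEMMA 5.2. *There are bijections between these classes that fix $g_0$ and change all distances by factors $1+o(1)$. Nevertheless:*

(i) *On $\mathscr G_{0,0}$, the estimation error is $\mathscr O_p(n^{-1/2})$ for all subgaussian errors.*

(ii) *On $\mathscr G_{1,0}$, it is of order $r$ under independent standard normal errors.*

(iii) *On $\mathscr G_{1,-1}$, it is $\mathscr O_p(n^{-1/2})$ under independent standard normal errors, but of order $r$ when the last $m$ errors are halved.*

PROOF. For large $n$, the map

$$(u,z,z')\mapsto\big(u,(1+aru/t)z,(1+bru/t)z'\big)$$

is a bijection from $\mathscr G_{0,0}$ onto $\mathscr G_{a,b}$. Its difference from the identity has Lipschitz constant at most $2(r^2/t+r)$, which tends to zero.

Write $t\varepsilon=(\xi_0,\xi,\xi')$. On $\mathscr G_{0,0}$ the estimation error is at most $|\xi_0|+2t$, which proves (i).

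In the other cases, let $R=|\xi|_2$ and $R'=|\xi'|_2$. Both exceed $2t$ with probability tending to 1. Minimization over $z$ and $z'$ then leaves the criterion

$$(\xi_0-u)^2+(R-t-aru)^2+(R'-t-bru)^2.$$

So $\hat u$ is the point of $[0,r]$ nearest to

$$\frac{\xi_0+r\{a(R-t)+b(R'-t)\}}{1+(a^2+b^2)r^2},$$

and $\|\hat g_n\|_n=\hat u+O(t)$. For standard normal errors, $\xi_0=\mathscr O_p(t)$, and both $R$ and $R'$ equal $2^{-1/2}+\mathscr O_p(t)$. Halving the last $m$ errors halves $R'$. This gives (ii) and (iii). □

## 6. Penalized least squares and heavier tails.

Theorem 3.4 makes no use of the particular form of $q$ or $S$. It therefore also covers penalties, misspecified models and other measures of accuracy.

Let $\operatorname{pen}$ be a real function on $\mathscr G$, and allow $g_0\notin\mathscr G$. Put

$$q(g)=\|g-g_0\|_n^2+\operatorname{pen}(g).$$

Let $\mathscr T\subset\mathscr G$ be a nonempty compact target set on which $\operatorname{pen}$ is continuous. For instance, $\mathscr T$ may be a ball for any norm on $E$. Define $\kappa^*$ as the infimum of $\kappa(V)$ over the sets $V$ with the following property: for each $g\in\mathscr G$ there is a finitely supported probability measure $\mu$ on $\mathscr T$ such that

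$$\int q\,d\mu\le q(g),\qquad g-\int h\,d\mu(h)\in\Big(q(g)-\int q\,d\mu\Big)V.\tag{14}$$

If there is no such set, let $\kappa^*=\infty$.

THEOREM 6.1. *Let $\Omega$ be the event that $L_n+\operatorname{pen}$ does not attain its infimum over $\mathscr G$ at a point of $\mathscr T$. For all $\sigma$-subgaussian errors,*

$$\mathbb P(\Omega)\le6\cdot2^{-n/(8\sigma^2\kappa^{*2})}.$$

*If $\sigma\kappa^*>C\sqrt n$, then $\mathbb P(\Omega)\ge1/2$ for some $\sigma$-subgaussian errors.*

PROOF. Let $a>\kappa^*$. Choose $V$ satisfying (14) and lying in the closed symmetric convex hull of a sequence with $\|f_j\|\le a/\sqrt{\log(j+1)}$.

Suppose that $|\langle\varepsilon,f_j\rangle|\le1/2$ for all $j$. By (14), the penalized criterion at any $g$ is then at least its $\mu$-average over $\mathscr T$, so $\Omega$ does not occur. With $\beta=n/(8\sigma^2a^2)$, Chernoff's bound gives, for $\beta\ge2$,

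$$\mathbb P(\Omega)\le2\sum_{j\ge1}(j+1)^{-\beta}\le6\cdot2^{-\beta}.$$

For $\beta<2$ the final bound is trivial. Let $a$ decrease to $\kappa^*$.

For the converse, apply Theorem 3.4 to the pairs $(g-g_0,q(g))$, with $S$ corresponding to $\mathscr T$. The event $\Omega$ says exactly that $S$ is beaten. The second alternative would give $\kappa^*\le C\sqrt n/\sigma$ by (6), so the first one holds. □

The subgaussian assumption can also be removed, if the size of $V$ is measured accordingly. Let $\psi$ be as in Lemma 3.3, and consider all error vectors with

$$\mathbb E\,\psi\Big(\Big|\sum_ka_k\varepsilon_k\Big|\Big/\sigma\Big)\le1\qquad\text{whenever }\sum_ka_k^2=1.\tag{15}$$

Let $\kappa_\psi(V)$ be the infimum of all $b>0$ such that, for some $\nu$,

$$\sup_{v\in V}|\langle x,v\rangle|\le bN_\nu(x)\qquad\text{for all }x\in E.$$

Let $\mathscr K_{n,\psi}(\delta)$ be the infimum of $\kappa_\psi(V)$ over the sets $V$ satisfying (9).

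THEOREM 6.2. *Under* (15),

$$\mathbb P(\|\hat g_n-g_0\|_n\ge2\delta)\le3\sigma\mathscr K_{n,\psi}(\delta)/\sqrt n.$$

*If $\sigma\mathscr K_{n,\psi}(\delta)/\sqrt n>1/2$, then $\mathbb P(\|\hat g_n-g_0\|_n>\delta)\ge1/2$ for some symmetric errors satisfying* (15). *Here $g_0\in\mathscr G$ and there is no penalty.*

PROOF. Take $V$ satisfying (9), with $b$ and $\nu$ as above. If $\|\hat g-g_0\|\ge2\delta$, averaging (5) gives $\langle\varepsilon,v\rangle\ge3/8$ for some $v\in V$. Hence

$$N_\nu(\varepsilon/\tau)>u:=1/(3b\tau).$$

We may assume $u\ge1$, since otherwise the bound $3b\tau$ is trivial. Convexity then gives $\Psi_\nu(\varepsilon/\tau)>u$. By (15) and Markov's inequality, this has probability at most $3b\tau$.

For the converse, repeat the proofs of Theorem 3.4 and Lemma 4.1(ii) with the present $\psi$, and with $S$ corresponding to $B(\delta)$. The second alternative yields a set $V$ that satisfies (9) and has support function $N_\nu/(2\tau)$. Then $\tau\mathscr K_{n,\psi}(\delta)\le1/2$, contrary to the assumption. □

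For $\psi(u)=u^2$, the number $\kappa_\psi^2(V)$ is the least sum of squared semiaxes of a centered ellipsoid containing $V$. In Example 2.2(i) we therefore have $\mathscr K_{n,\psi}(\delta)\le2\sqrt D/\delta$ for $\delta\ge\rho$. So the rate of Lemma 5.1(i) holds in probability for all centered uncorrelated errors with bounded variances.

## 7. Concluding remarks.

Van de Geer and Wegkamp (1996) gave necessary and sufficient entropy conditions for consistency. For rates, the closest result is that of Chatterjee (2014). For a convex class and standard normal errors, it locates the estimation error at the maximizer of a local Gaussian width minus a quadratic term. Van de Geer and Wainwright (2017) extend this approach, Prasadan and Neykov (2024) use it to characterize minimax optimality for convex classes, and Shang (2026) gives explicit rates for several convex bodies. These results concern a specified error distribution. By Lemma 5.2(iii), the rate for standard normal errors need not hold for the other errors admitted by van de Geer's theorem. To our knowledge, Theorem 4.2 is the first characterization for arbitrary classes and all subgaussian error vectors.

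Several ingredients are known. The sufficiency proof is a perturbation argument of the kind formulated in general by Peng (2026), combined with Talagrand's comparison inequality. The first minimax step in the converse comes from Dadush, Garg, Lovett and Nikolov (2016), and for powers $\psi$ it is the separation argument behind Pietsch's domination theorem. The second step is akin to the fact that an action which is never a best reply is dominated by a mixed action [Pearce (1984)]. Theorem 4.5(i) is a counterpart in probability of the identities of Pathak and Zhivotovskiy (2026) and Zadik (2026), which express Gaussian width through least squares risks at all noise levels. What we add is the criterion (4), its necessity, and the consequences in Sections 4 to 6.

The unfavourable errors of Lemma 4.1(ii) can be taken uncorrelated, but in general we cannot take them independent. For independent errors alone, we have proved necessity only in the setting of Theorem 4.5(i). Similarly, Theorem 6.2 is sharp for the family (15), and independence may allow better rates under heavy tails [see Han and Wellner (2019) and Kuchibhotla and Patra (2022)]. Finally, the converse uses that differences of the criterion are affine in the errors, so it does not cover least absolute deviations.
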